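# Chebyshev Lagrangian Support Vector Machines and a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The best possible improvement of the convergence bound of the Lagrangian support vector machine (LSVM) is determined exactly, for deterministic methods that use the same kind of matrix operations. Let $\kappa$ be a known bound on the condition number of the dual problem and let $\sigma=(\kappa+1)/(\kappa-1)$. With its best parameter, LSVM is guaranteed to reduce its error by the factor $\sigma^{-k}$ in $k$ iterations. One extra term, containing the **absolute value** of an earlier iterate, improves this factor to $1/T_k(\sigma)$, where $T_k$ is the Chebyshev polynomial. This is the classical bound for linear equations, constant included, and it is shown to hold for any strongly convex quadratic over any closed convex set. Two variants attain it for the dual solution and for the separating plane without inverting any matrix. No deterministic method that accesses the data through a fixed number of matrix-vector products and weighted Gram matrices per round has a smaller worst-case error, even if it inverts a new matrix in every round. The hard datasets have $O(k)$ features. Their number of points is large, and grows exponentially with the number of weighted Gram matrices allowed.

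## 1. Introduction

The LSVM algorithm of Mangasarian and Musicant (2001) trains a support vector machine with one matrix inversion, followed by iterations consisting of a product with the inverse and a plus function. Its guaranteed number of iterations grows linearly with the condition number $\kappa$. Active set, interior point and Newton methods (Mangasarian and Musicant, 2000, Ferris and Munson, 2002, Fung and Mangasarian, 2003) instead invert a newly weighted matrix at each iteration. In this work we ask how far the LSVM bound can be improved, and whether further inversions help.

We answer both questions for deterministic methods. A *round* consists of operations that suffice for one reweighted linear solve (Definition 7). Over problems of all sizes with a given bound $\kappa$, the smallest worst-case relative error after $k$ rounds is exactly

$$\frac{1}{T_k(\sigma)}=\frac{2\rho^k}{1+\rho^{2k}},\qquad \sigma:=\frac{\kappa+1}{\kappa-1},\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{1}$$

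This holds for the error that appears in the LSVM convergence theorem, and also for the error in the separating plane. The upper bound comes from a new iteration, which reflects the momentum term of Chebyshev iteration in the constraints. The lower bound holds on datasets whose dual matrix has only two distinct eigenvalues.

For linear equations accessed through matrix-vector products, the bound (1) and its optimality are classical (Golub and Varga, 1961, Nemirovsky, 1992). With constraints, the closest results known to us are the following.

- Accelerated proximal and primal-dual methods need a number of iterations of order $\sqrt\kappa$ (Nesterov, 2013, Chambolle and Pock, 2011). However, no guarantee valid for all smooth strongly convex objectives has an asymptotic factor below $1-1/\sqrt\kappa$ (Drori and Taylor, 2022). For large $\kappa$ and high accuracy, (1) needs half as many iterations as that factor.
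- Peaceman-Rachford splitting and the modulus method have the asymptotic factor $\rho$, and they also use reflections (Lions and Mercier, 1979, Dong and Jiang, 2009, Giselsson and Boyd, 2017). They solve a shifted linear system at each step and bound a combination of primal and dual errors. Theorem 2 below needs no linear solve and has the optimal constant for every $k$.
- Chebyshev stepsizes need not even contract once projections are inserted, as noted by Bok and Altschuler (2025), whose stepsizes give order $\kappa^{0.7864}$. The bound for conjugate gradients inside an active set loop is multiplied by the number of outer steps (Schmelzer and Stoll, 2026).

Lower bounds of order $\sqrt\kappa$ are known for randomized methods with matrix-vector products (Shamir, 2026) and for sums of functions with proximal oracles (Woodworth and Srebro, 2016). Those models do not allow a linear system involving all the data to be solved. Ours does, so a hard system of equations cannot supply our lower bound.

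Section 2 reviews the problem and LSVM. Section 3 gives the Chebyshev LSVM (CLSVM) algorithm and establishes its global convergence. Section 4 removes the inversion and treats nonlinear kernels. Section 5 proves the lower bound. All results assume exact arithmetic.

A word about notation and background. A prime denotes transposition, $\|\cdot\|$ the 2-norm, and $E_j$ row $j$ of a matrix $E$. In any dimension, $e$ is the vector of ones and $e^1$ is the first coordinate vector. The plus function $s_+=\max\{s,0\}$ and the absolute value $|s|$ act componentwise. The projection $P$ onto a nonempty closed convex set satisfies $\|Ps-P\bar s\|^2\le (Ps-P\bar s)'(s-\bar s)$. Hence both $P$ and the reflection $2P-I$ are nonexpansive. For the nonnegative orthant these maps are $s_+$ and $|s|$. The Chebyshev polynomials satisfy $T_k(\cos\theta)=\cos k\theta$ and $T_k(\cosh\theta)=\cosh k\theta$. For a positive diagonal matrix $\Lambda$, the Sherman-Morrison-Woodbury identity is

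$$(\Lambda^{-1}+HH')^{-1}=\Lambda-\Lambda H(I+H'\Lambda H)^{-1}H'\Lambda. \tag{2}$$

## 2. The Linear Support Vector Machine and LSVM

Let the rows of $A\in R^{m\times n}$ be the data points, let the diagonal matrix $D$ hold their labels $\pm1$, and let $\nu>0$. Put $H=D[A\ \ -e]$ and $Q=I/\nu+HH'$. The normal $w$ and offset $\gamma$ of the separating plane form the unique solution $\bar x=(\bar w,\bar\gamma)$ of

$$\min_{x\in R^{n+1}}\ \frac12\|x\|^2+\frac\nu2\|(e-Hx)_+\|^2. \tag{3}$$

The dual solution $\bar u$ and its slack $\bar z:=Q\bar u-e$ are characterized by $0\le\bar u\perp\bar z\ge0$. They satisfy

$$\bar x=H'\bar u,\qquad \bar u=\nu(e-H\bar x)_+,\qquad \bar z=(H\bar x-e)_+. \tag{4}$$

In terms of $z^i:=Qu^i-e$, the LSVM iteration is

$$z^{i+1}=(z^i-\alpha u^i)_+,\qquad u^{i+1}=Q^{-1}(e+z^{i+1}). \tag{5}$$

This is gradient projection for the following problem, whose solution is $\bar z$:

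$$\min_{z\ge0}\ \frac12z'Q^{-1}z+e'Q^{-1}z. \tag{6}$$

Mangasarian and Musicant prove that each iteration multiplies $\|Qu^i-Q\bar u\|=\|z^i-\bar z\|$ by at most $\|I-\alpha Q^{-1}\|$.

Throughout, $\kappa>1$ is a known number such that

$$\kappa\ge\nu\|Q\|=1+\nu\|H\|^2. \tag{7}$$

The eigenvalues of $Q$ then lie in $[1/\nu,\kappa/\nu]$. The best LSVM factor for this interval is $1/\sigma$, obtained at $\alpha=2\kappa/((\kappa+1)\nu)$. We define

$$t_i:=T_i(\sigma),\qquad \beta_0:=0,\qquad \beta_i:=t_{i-1}/t_{i+1}\quad(i\ge1).$$

Thus $t_0=1$, $t_1=\sigma$, and

$$t_{i+1}+t_{i-1}=(1+\beta_i)t_{i+1}=2\sigma t_i\qquad(i\ge1). \tag{8}$$

## 3. CLSVM (Chebyshev Lagrangian Support Vector Machine) Algorithm

Before stating the algorithm we prove a lemma on which all our upper bounds rest. It replaces the usual argument with polynomials, which does not survive a projection. Its proof uses the orthogonal dilation of Halmos (1950).

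**Lemma 1** *Let $K$ be a matrix with $\|K\|\le1$, and suppose that for $i=0,1,\ldots$*

$$a^{i+1}=b^i-2Kd^i,\qquad d^{i+1}=d^i+K'(a^{i+1}+b^{i+1}),\qquad \|b^{i+1}\|\le\|a^{i+1}\|. \tag{9}$$

*(i) If $d^0=K'b^0$, then $\|a^k\|\le\|b^0\|$ for all $k\ge1$.*

*(ii) If $b^0=Kd^0$, then $\|d^k\|\le\|d^0\|$ for all $k\ge1$.*

**Proof** Let $C=(I-KK')^{1/2}$ and $\tilde C=(I-K'K)^{1/2}$. The singular value decomposition gives $CK=K\tilde C$, so

$$U=\begin{bmatrix}C&-K\\K'&\tilde C\end{bmatrix}$$

is orthogonal. Suppose that $b^i=Cc^i+Kd^i$ for some vector $c^i$. Then $a^{i+1}=Cc^i-Kd^i$, and so $U(c^i,d^i)=(a^{i+1},v)$ for some $v$. Applying $U'$ gives $d^i=-K'a^{i+1}+\tilde Cv$.

The second block of $U(b^{i+1},v)$ is therefore $K'b^{i+1}+\tilde Cv=d^{i+1}$. Call its first block $c^{i+1}$. Applying $U'$ again gives $b^{i+1}=Cc^{i+1}+Kd^{i+1}$, so the supposition carries over to $i+1$. Moreover,

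$$\|c^{i+1}\|^2+\|d^{i+1}\|^2=\|b^{i+1}\|^2+\|v\|^2\le\|a^{i+1}\|^2+\|v\|^2=\|c^i\|^2+\|d^i\|^2 .$$

Hence $\|a^k\|^2$ and $\|d^k\|^2$ are at most $\|c^0\|^2+\|d^0\|^2$. In case (i) take $c^0=Cb^0$, which makes this sum $\|b^0\|^2$. In case (ii) take $c^0=0$. □

Consider now a nonempty closed convex set $Z$ with projection $P$, and a symmetric matrix $M$ with eigenvalues in $[\mu,\kappa\mu]$, $\mu>0$. For the problem

$$\min_{z\in Z}\ \frac12z'Mz+h'z \tag{10}$$

we set $\alpha=2/((\kappa+1)\mu)$ and $s^0=z^0$, and iterate

$$s^{i+1}=(1+\beta_i)\big(z^i-\alpha(Mz^i+h)\big)-\beta_i(2z^{i-1}-s^{i-1}),\qquad z^{i+1}=Ps^{i+1}. \tag{11}$$

The last term of $s^{i+1}$ is absent for $i=0$. Without constraints, (11) is Chebyshev iteration. With constraints, its momentum term uses the reflected point $2z^{i-1}-s^{i-1}$ in place of the projected point $z^{i-1}$. Related reflections are used to simulate elastic impacts (Paoli and Schatzman, 2002).

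**Theorem 2** *Let $\bar z$ solve (10). For any $z^0$ and all $k\ge1$, the iterates (11) satisfy*

$$\|z^k-\bar z\|\le\frac{\|z^0-\bar z\|}{T_k(\sigma)}.$$

**Proof** Let $\bar g=M\bar z+h$. Optimality gives $P(\bar z-\lambda\bar g)=\bar z$ for all $\lambda\ge0$. By induction, iteration (11) started at $\bar z$ keeps $z^i=\bar z$ and produces $\bar s^i=\bar z-\lambda_i\bar g$, where

$$\lambda_0=0,\qquad\lambda_1=\alpha,\qquad\lambda_{i+1}=(1+\beta_i)\alpha+\beta_i\lambda_{i-1}>0 .$$

We compare the run started at $z^0$ with this run. Put

$$a^i=t_i(s^i-\bar s^i),\qquad b^i=2t_i(z^i-\bar z)-a^i .$$

Then $b^0=z^0-\bar z$. For $i\ge1$ we have $\|b^i\|\le\|a^i\|$, because $2P-I$ is nonexpansive.

Let $K$ be the positive semidefinite square root of $(M/\mu-I)/(\kappa-1)$. Then $\|K\|\le1$ and $\sigma(I-\alpha M)=I-2KK'$. Subtracting the two runs, multiplying by $t_{i+1}$ and using (8) gives

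$$a^1=(I-2KK')b^0,\qquad a^{i+1}=(I-2KK')(a^i+b^i)-b^{i-1}\quad(i\ge1).$$

Define $d^0=K'b^0$ and $d^i=d^{i-1}+K'(a^i+b^i)$. The two equations become

$$a^1-b^0=-2Kd^0,\qquad a^{i+1}-b^i=a^i-b^{i-1}-2K(d^i-d^{i-1}).$$

Thus (9) holds by induction. Lemma 1(i) gives $t_k\|z^k-\bar z\|\le\|a^k\|\le\|b^0\|$. □

The same proof applies when the constraint is replaced by a closed proper convex term $\psi$ in the objective. One takes $z^i$ to be the image of $s^i$ under the proximal map of $\lambda_i\psi$.

We now apply Theorem 2 to (6). Here $M=Q^{-1}$, $\mu=\nu/\kappa$, and the gradient at $z^i$ is $u^i$.

**Algorithm 3 CLSVM Algorithm & Its Global Convergence** *Let (7) hold and let $\alpha=2\kappa/((\kappa+1)\nu)$. Take any $u^0\in R^m$, set $s^0=z^0=Qu^0-e$, and iterate*

$$\begin{aligned}s^{i+1}&=(1+\beta_i)(z^i-\alpha u^i)-\beta_i(2z^{i-1}-s^{i-1}),\\ z^{i+1}&=s^{i+1}_+,\qquad u^{i+1}=Q^{-1}(e+z^{i+1}).\end{aligned} \tag{12}$$

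*Then $\|Qu^k-Q\bar u\|\le\|Qu^0-Q\bar u\|/T_k(\sigma)$ for all $k$.*

Setting every $\beta_i$ to zero gives back LSVM. With the usual start $u^0=Q^{-1}e$ we have $z^0=0$, and $2z^{i-1}-s^{i-1}$ is simply $|s^{i-1}|$. The following code transcribes this case.

**Code 4 CLSVM MATLAB M-File**

```
function [w,gamma,u] = clsvm(A,D,nu,k)
% k iterations of Algorithm 3 from u = inv(Q)*e
  [m,n] = size(A); H = D*[A -ones(m,1)]; G = full(H'*H);
  kappa = 1+nu*norm(G); R = chol(eye(n+1)/nu+G);
  Qinv = @(v) nu*(v-H*(R\(R'\(H'*v))));
  alpha = 2*kappa/((kappa+1)*nu); c = ((kappa-1)/(kappa+1))^2/4;
  s = zeros(m,1); sold = s; u = Qinv(ones(m,1)); om = 2; beta = 0;
  for i = 1:k
    snew = (1+beta)*(max(s,0)-alpha*u)-beta*abs(sold);
    sold = s; s = snew; u = Qinv(1+max(s,0));
    om = 1/(1-c*om); beta = om-1;
  end
  x = H'*u; w = x(1:n); gamma = x(n+1);
```

## 4. CLSVM without Inversion and for Nonlinear Kernels

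For a positive semidefinite kernel matrix $\mathcal K$, the dual problem is $\min_{u\ge0}\frac12u'Qu-e'u$ with $Q=I/\nu+D\mathcal KD$. LSVM must invert this $m\times m$ matrix. Applying Theorem 2 directly to the dual, with $M=Q$ and $\mu=1/\nu$, avoids the inversion.

**Algorithm 5 Dual CLSVM & Its Global Convergence** *For a linear or positive semidefinite nonlinear kernel, let $\kappa>1$ and $\kappa\ge\nu\|Q\|$. Take any $s^0=u^0\ge0$ and iterate*

$$s^{i+1}=(1+\beta_i)\Big(u^i-\frac{2\nu}{\kappa+1}(Qu^i-e)\Big)-\beta_i|s^{i-1}|,\qquad u^{i+1}=s^{i+1}_+ .$$

*Then $\|u^k-\bar u\|\le\|u^0-\bar u\|/T_k(\sigma)$ for all $k$.*

For a linear kernel, the second part of Lemma 1 gives the same bound for the separating plane itself.

**Algorithm 6 Primal CLSVM & Its Global Convergence** *Let (7) hold. Take any $x^0\in R^{n+1}$, set $s^1=e-Hx^0$, and for $i\ge1$ iterate*

$$t_ix^i=t_{i-1}x^{i-1}+(\sigma-1)\nu H's^i_+,\qquad s^{i+1}=|s^i|+2t_i(e-Hx^i). \tag{13}$$

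*Then $\|x^k-\bar x\|\le\|x^0-\bar x\|/T_k(\sigma)$ for all $k$.*

**Proof** Let $\bar y=\bar u/\nu$. By (4), $e-H\bar x=\bar y-\bar z$, where $\bar y$ and $\bar z$ are nonnegative with disjoint supports. Put

$$\bar s^i=\frac{t_i-t_{i-1}}{\sigma-1}\,\bar y-\frac{t_i+t_{i-1}}{\sigma+1}\,\bar z .$$

Both fractions are positive, and $\bar s^1=e-H\bar x$. Equations (8) and (4) give

$$\bar s^{i+1}-|\bar s^i|=2t_i(\bar y-\bar z),\qquad(\sigma-1)\nu H'\bar s^i_+=(t_i-t_{i-1})\bar x .$$

So the pairs $(\bar x,\bar s^i)$ satisfy (13).

Let $\theta=\sqrt{\nu/(\kappa-1)}$ and $K=\theta H$. Then $\|K\|\le1$ and $2\theta^2=(\sigma-1)\nu$. Define $d^i=t_i(x^i-\bar x)$ and $b^0=Kd^0$, and for $i\ge1$ define

$$a^i=\theta(s^i-\bar s^i),\qquad b^i=\theta(|s^i|-|\bar s^i|).$$

Then $a^1=-Kd^0=b^0-2Kd^0$ and $\|b^i\|\le\|a^i\|$. Since $s+|s|=2s_+$, subtracting the two instances of (13) gives the rest of (9). Lemma 1(ii) completes the proof. □

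## 5. Lower Bound and Comparisons

We first specify the competing methods.

**Definition 7** *A $k$-round method is a deterministic procedure that is given $m$, $n$, $\nu$, $\kappa$, $D$ and $H'H$. In each round it makes*

*(a) up to $r$ queries, each returning $H'y$ for a vector $y$ or $H'\Lambda H$ for a diagonal matrix $\Lambda$, and then*

*(b) up to $r$ queries, each returning $Hx$ for a vector $x$.*

*Each query may depend on all earlier answers, and all other computation is free. At most $q\le rk$ of the queries ask for a matrix. The numbers $k$, $r$ and $q$ do not depend on the problem. The method ends by estimating its target, which is one of $\bar z$, $\bar x$ and $\bar u$.*

By (2), a single round with $r=1$ applies the inverse of $Q$ plus any nonnegative diagonal matrix. It can also apply the inverse of a principal submatrix of $Q$, by allowing zeros in $\Lambda$ on the right of (2). These are the linear solves used in interior point, active set and Newton steps. The *relative error* of a method is the norm of its error divided by the norm of its target.

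**Theorem 8** *Let $\kappa>1$, $k,r\ge1$ and $0<\eta<1$. Put $\ell=k$ if the target is $\bar z$ or $\bar x$, and $\ell=k+1$ if it is $\bar u$. For every $k$-round method there is a problem (3) with*

$$n=(r+1)k+2,\qquad H'H=mI,\qquad\nu=(\kappa-1)/m,$$

*on which the target is nonzero and the relative error is at least $(1-\eta)/T_\ell(\sigma)$. For $\kappa\ge2$, the number $m$ is at most $2^q$ times a fixed polynomial in $r$, $k$, $\kappa$, $T_k(\sigma)$ and $1/\eta$.*

On these problems $Q$ has only the eigenvalues $1/\nu$ and $\kappa/\nu$. The support vectors will form a chain that can be followed by only one link per round. The other points will make the unexplored part of the chain look like a multiple of the identity in every weighted Gram matrix.

We begin with a classical construction for linear equations (Greenbaum, 1979, Nemirovsky, 1992), and include its proof.

**Lemma 9** *Let $0<a<b$ and $\ell\ge1$, and let $\phi$ be a positive function on $[a,b]$. There is a symmetric tridiagonal matrix $J$ of order $\ell+1$, with nonzero off-diagonal entries and extreme eigenvalues $a$ and $b$, that has the following property. If $v=J^{-1}e^1$ and the last component of $\hat v$ is zero, then*

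$$\|\phi(J)^{1/2}(v-\hat v)\|\ge\frac{\|\phi(J)^{1/2}v\|}{T},\qquad T:=T_\ell\Big(\frac{b+a}{b-a}\Big).$$

**Proof** For $i=0,\ldots,\ell$ put

$$\lambda_i=\frac{b+a}2-\frac{b-a}2\cos\frac{i\pi}\ell,\qquad c_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}.$$

Lagrange interpolation gives $f(0)=\sum c_if(\lambda_i)$ for every polynomial $f$ of degree at most $\ell$. The sign of $c_i$ is $(-1)^i$. Taking $f(\lambda)=T_\ell((b+a-2\lambda)/(b-a))$ therefore shows that $\sum|c_i|=T$.

Let $S=\mathrm{diag}(\lambda_i)$, and let $g$ be a unit vector with $g_i^2$ proportional to $|c_i|\lambda_i^2/\phi(\lambda_i)$. Orthonormalize the independent vectors $g,Sg,\ldots,S^\ell g$. In the resulting basis $g$ becomes $e^1$, and $S$ becomes a tridiagonal matrix $J$ with nonzero off-diagonal entries.

The vector $\hat v$ lies in the span of $e^1,\ldots,J^{\ell-1}e^1$. Hence $v-\hat v=f(J)v$ with $f(0)=1$ and $\deg f\le\ell$. By the Cauchy-Schwarz inequality,

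$$\frac{\|\phi(J)^{1/2}(v-\hat v)\|^2}{\|\phi(J)^{1/2}v\|^2}=\frac1T\sum|c_i|f(\lambda_i)^2\ge\frac1{T^2}\Big(\sum c_if(\lambda_i)\Big)^2=\frac1{T^2}.\qquad\square$$

Let $N=k+1$. A *chain* is a pair of matrices $E$ and $F$ with columns $1,\ldots,N$ and $E'E+F'F=I$. The rows of $E$ are numbered $0,\ldots,N$ and those of $F$ are numbered $1,\ldots,N$. Row $j$ of either matrix must vanish outside columns $j$ and $j+1$. For a chain define

$$w^\circ=\arg\min_w\ \|w\|^2+(\kappa-1)\|e^1-Ew\|^2,\qquad y^\circ=e^1-Ew^\circ,\qquad z^\circ=Fw^\circ,$$

where this $e^1$ has its one in row $0$. Optimality gives

$$w^\circ=(\kappa-1)E'y^\circ,\qquad y^\circ=(I+(\kappa-1)EE')^{-1}e^1. \tag{14}$$

Comparison with $w=0$ gives $\|y^\circ\|\le1$ and $\|z^\circ\|\le\|w^\circ\|\le\sqrt\kappa$. Let $g^\circ$ denote $z^\circ$, $w^\circ$ or $y^\circ$, according as the target is $\bar z$, $\bar x$ or $\bar u$.

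**Lemma 10** *For each target there is a chain with $y^\circ\ge0$, $z^\circ\ge0$ and*

$$|g^\circ_N|\ge(1-\eta/2)\|g^\circ\|/t_\ell>0 .$$

*If $\kappa\ge2$, then also $\|g^\circ\|\ge\eta/(8\kappa N^2)$.*

**Proof** Let $\tau=\eta/(4N^2)$. For $s=\cosh\theta>1$ we have $sT_\ell'(s)/T_\ell(s)=\ell\tanh(\ell\theta)/\tanh\theta\le\ell^2$, where $T_\ell'$ is the derivative. Hence

$$\frac1{T_\ell(\sigma/(1-2\tau))}\ge\frac{(1-2\tau)^{\ell^2}}{t_\ell}\ge\frac{1-\eta/2}{t_\ell}. \tag{15}$$

We apply Lemma 9 with $b=\kappa-(\kappa-1)\tau$ and write $G=(J-I)/(\kappa-1)$. In both cases below, $(b+a)/(b-a)\le\sigma/(1-2\tau)$.

*Targets $\bar x$ and $\bar z$.* Take $a=1+(\kappa-1)\tau$. Then $G$ has order $N$ and eigenvalues in $[\tau,1-\tau]$. Let $E_0=\sqrt{\tau/2}\,(e^1)'$. Let the remaining rows of $E$ be the upper bidiagonal Cholesky factor of $G-E_0'E_0$, and let $F$ be that of $I-G$. This is a chain, and

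$$w^\circ=(\kappa-1)\sqrt{\tau/2}\,J^{-1}e^1 .$$

For $\bar x$ take $\phi=1$, and let $\hat v$ agree with $v$ except in the last component. For $\bar z$ take $\phi(\lambda)=(\kappa-\lambda)/(\kappa-1)$, so that $\phi(J)=F'F$. Since $F$ is upper triangular and invertible, we can choose $\hat v$ so that $F\hat v$ agrees with $Fv$ except in the last component, which is zero. In each case Lemma 9 and (15) give the required ratio. Also $\|w^\circ\|\ge(1-1/\kappa)\sqrt{\tau/2}$ and $\|z^\circ\|\ge\sqrt\tau\|w^\circ\|$.

*Target $\bar u$.* Take $a=1$ and $\phi=1$. Then $G$ has order $N+1$, is singular, and has eigenvalues in $[0,1-\tau]$. Its leading block of order $N$ is positive definite, by strict interlacing. Cholesky factorization therefore gives $G=EE'$ with $E$ lower bidiagonal of size $(N+1)\times N$. Let $F$ be the upper bidiagonal Cholesky factor of $I-E'E$. By (14), $y^\circ=J^{-1}e^1$. Lemma 9 and (15) give the ratio, and $\|y^\circ\|\ge1/\kappa$.

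In all cases $\|g^\circ\|\ge\tau/(2\kappa)$ when $\kappa\ge2$. Finally, $y^\circ_0>0$ by (14). Changing the sign of a row $j\ge1$ of $E$ or $F$ leaves $w^\circ$ unchanged and changes the sign of $y^\circ_j$ or $z^\circ_j$. So both vectors can be made nonnegative. □

We next turn the chain into a dataset. Let $v_1,\ldots,v_n$ be an orthonormal basis of $R^n$, called the *right vectors*, and put $V=[v_1\cdots v_N]$. Let $\xi_j$, $\zeta_j$ and $\chi_j$ be unit vectors in $R^p$, called the *left vectors*, supported on pairwise disjoint blocks of coordinates. Define

$$B=\sum_{j=0}^N\xi_jE_jV'+\sum_{j=1}^N\zeta_jF_jV'+\sum_{j=N+1}^n\chi_jv_j'. \tag{16}$$

Then $B'B=I$. Take $m=2p$, $\nu=(\kappa-1)/m$ and

$$A=\sqrt p\begin{bmatrix}B\\-B\end{bmatrix},\qquad D=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad H=\begin{bmatrix}\sqrt pB&-e\\\sqrt pB&e\end{bmatrix}, \tag{17}$$

so that $H'H=mI$.

**Lemma 11** *Take the chain of Lemma 10. Suppose that each left vector is within distance $\delta$ of a nonnegative unit vector supported on its block. Suppose also that $\xi_0\ge0$ and $\|\xi_0-e/\sqrt p\|\le\delta$. Then*

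$$\bar\gamma=0,\qquad\bar u=\nu\sqrt p\,(y^*,y^*),\qquad\bar z=\sqrt p\,(z^*,z^*),$$

*where $\bar w$, $y^*$ and $z^*$ are within $6\kappa^2\delta$ of $Vw^\circ$, $\sum y^\circ_j\xi_j$ and $\sum z^\circ_j\zeta_j$ respectively.*

**Proof** The objective (3) is even in $\gamma$, so $\bar\gamma=0$. With $b=e/\sqrt p$, the vector $\bar w$ minimizes

$$\Phi(w)=\frac12\|w\|^2+\frac{\kappa-1}2\|(b-Bw)_+\|^2 .$$

By (4), $\bar u$ and $\bar z$ have the stated form with $y^*=(b-B\bar w)_+$ and $z^*=(B\bar w-b)_+$.

Let a tilde denote replacement of the left vectors by their nonnegative neighbors, with $\tilde\xi_0=\xi_0$. The blocks are disjoint, so $\|B-\tilde B\|\le\delta$. Put $\tilde w=Vw^\circ$, $\tilde y=\sum y^\circ_j\tilde\xi_j$ and $\tilde z=\sum z^\circ_j\tilde\zeta_j$. The last two vectors are nonnegative with disjoint supports. By their definitions and (14),

$$\xi_0-\tilde B\tilde w=\tilde y-\tilde z,\qquad\tilde w=(\kappa-1)\tilde B'\tilde y .$$

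Thus $b-B\tilde w$ is within $\delta+\sqrt\kappa\,\delta\le2\kappa\delta$ of $\tilde y-\tilde z$, and

$$\|\nabla\Phi(\tilde w)\|=(\kappa-1)\|\tilde B'\tilde y-B'(b-B\tilde w)_+\|\le\kappa(\delta+2\kappa\delta)\le3\kappa^2\delta .$$

Strong convexity gives $\|\bar w-\tilde w\|\le3\kappa^2\delta$. Hence $b-B\bar w$ is within $5\kappa^2\delta$ of $\tilde y-\tilde z$, and the same bound holds for the positive and negative parts. Restoring the original left vectors in $\tilde y$ and $\tilde z$ adds at most $\sqrt\kappa\,\delta$. □

It remains to choose the left and right vectors while the method runs. Delaying the choice of right vectors is the standard resisting oracle (Nemirovsky, 1992). The pairing about a median used below also appears in the construction of Tverberg points by Mulzer and Werner (2013).

**Proof of Theorem 8** Take the chain of Lemma 10 and set

$$R=rk+1,\qquad n=N+R,\qquad\delta=\frac{\eta\|g^\circ\|}{24\kappa^2t_\ell},$$

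$$L=\lceil2R/\delta^2\rceil,\qquad p_0=2^qL(2N+R),\qquad p=\lceil2p_0/\delta^2\rceil .$$

For $\kappa\ge2$, Lemma 10 and $t_{k+1}\le6t_k$ give the stated bound on $m=2p$. Let $\xi_0$ be the normalized indicator of the first $p-p_0$ coordinates. Then $\|\xi_0-e/\sqrt p\|^2\le2p_0/p\le\delta^2$.

By (17), it suffices to answer queries about $B$. Split $y$ and $\Lambda$ into halves. Then $H'y$ is determined by $B'(y_1+y_2)$. The matrix $H'\Lambda H$ is determined by $B'(\Lambda_1+\Lambda_2)B$ and $B'(\Lambda_2-\Lambda_1)e$. For $x=(w,\gamma)$, the vector $Hx$ is determined by $Bw$. From now on $y$ and $\Lambda$ refer to queries about $B$. We record every $y$ for which $B'y$ is requested. The $k$ rounds record at most $rk$ vectors, and one more may be recorded at the end.

*The pool.* We maintain a pool of nonnegative unit vectors with disjoint supports. Initially it consists of the last $p_0$ coordinate vectors. For each $\Lambda$ queried so far, all members $f$ of the pool have a common value $f'\Lambda f=c_\Lambda$. There are two operations.

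To *merge* for a new $\Lambda$, first discard one member if their number is odd. Sort the members by $f'\Lambda f$ and let $c_\Lambda$ be a median. Pair each member $f_1$ of the lower half with a different member $f_2$ of the upper half. Replace the pair by $\sqrt\theta f_1+\sqrt{1-\theta}f_2$, with $\theta\in[0,1]$ chosen to give the value $c_\Lambda$. The supports are disjoint, so all earlier common values are preserved.

To *draw* a left vector, remove $L$ members and take the union of their supports as its block. Within their span, the vectors orthogonal to all recorded vectors form a subspace of codimension at most $R$. The squared distances of the $L$ members from this subspace sum to at most $R$. So some member has squared distance at most $R/L$. Project it onto the subspace and normalize. The result $\xi$ is within $\sqrt{2R/L}\le\delta$ of that nonnegative member. It is a unit combination of members with disjoint supports, so

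$$\xi'y=0\ \text{ for all } y \text{ recorded earlier},\qquad\xi'\Lambda\xi=c_\Lambda\ \text{ for all }\Lambda\text{ queried earlier}. \tag{18}$$

There are at most $q$ merges and $2N+R$ draws. If at most $q_1$ merges and $d_1$ draws remain, the pool has at least $2^{q_1}Ld_1$ members, by induction. So it is never exhausted.

*Round $j$, part (a).* At the start of this round, $v_i$, $\xi_i$ and $\zeta_i$ have been fixed for $i<j$, along with some pairs $(\chi_i,v_i)$ with $i>N$. Fix $v_j$ orthogonal to the right vectors already fixed. Let $\hat B$ be the sum of those terms of (16) whose left vectors have been fixed. Row $i$ of the chain involves only $v_i$ and $v_{i+1}$, so $\hat B$ is fully determined.

Answer a query $B'y$ by recording $y$ and returning $\hat B'y$. Answer a query $B'\Lambda B$ by merging and returning

$$\hat B'\Lambda\hat B+c_\Lambda(I-\hat B'\hat B).$$

The first answer is correct for the final $B$ by (18). For the second, write (16) as a sum of terms $\xi h'$. Disjointness gives $B'\Lambda B=\sum(\xi'\Lambda\xi)hh'$ and $\sum hh'=I$. By (18), every term outside $\hat B$ will have the coefficient $c_\Lambda$.

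*Round $j$, part (b).* Draw $\xi_j$ and $\zeta_j$. Suppose that $Bw$ is requested. If $w$ is outside the span of the fixed right vectors, take its normalized orthogonal component as the next unused $v_i$ with $i>N$, and draw $\chi_i$. All right vectors fixed later are orthogonal to $w$. Hence the chain rows with index above $j$, and the unused pairs $(\chi_i,v_i)$, contribute nothing to $Bw$. Row $j$ contributes only through $v_j'w$. Thus $Bw$ is determined, and we return it.

*The estimate.* If the target is $\bar x$, treat the $w$ part of the estimate as one more query $Bw$. At most $R$ of the pairs $(\chi_i,v_i)$ are used in all. For either other target, record the sum of the two halves of the estimate. Now complete the right vectors to an orthonormal basis and draw all remaining left vectors. This defines a dataset that agrees with every answer and satisfies the hypotheses of Lemma 11.

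Because $N=k+1$, the vectors $v_N$, $\zeta_N$ and $\xi_N$ were chosen after the estimate. According to the target, the estimate is therefore orthogonal to $(v_N,0)$, $(\zeta_N,\zeta_N)$ or $(\xi_N,\xi_N)$. Its error is at least the magnitude of the component of the target in that direction. By Lemmas 10 and 11, the relative error is at least

$$\frac{|g^\circ_N|-6\kappa^2\delta}{\|g^\circ\|+6\kappa^2\delta}\ge\frac{1-3\eta/4}{(1+\eta/4)\,t_\ell}\ge\frac{1-\eta}{t_\ell}.$$

The numerator is positive, so the target is nonzero. □

**Corollary 12** *Fix $\kappa>1$, $k,r\ge1$ and $0\le q\le rk$. Over problems (3) of all sizes that satisfy (7), the smallest worst-case relative error of a $k$-round method is exactly $1/T_k(\sigma)$ for each of the targets $\bar z$ and $\bar x$. For $\bar u$ it is exactly $1/T_{k+1}(\sigma)$. Each value is attained with $r=1$ and $q=0$.*

**Proof** Let $\eta$ tend to zero in Theorem 8 for the lower bounds. For the upper bounds, start Algorithms 3, 6 and 5 at $z^0=0$, $x^0=0$ and $u^0=0$ respectively. A product with $Q^{-1}$ or $Q$, or one iteration of (13), takes one round. The first iteration of Algorithm 5 needs no query. After $k$ rounds the algorithms have therefore produced $z^k$, $x^k$ and $u^{k+1}$. □

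Table 1 compares the guarantees. Its entries are computed from the formulas and are not experimental results. By Corollary 12, the last column is also the smallest number of rounds with which a method of Definition 7 can guarantee this accuracy for $\bar z$ or $\bar x$.

| $\kappa$ | LSVM with best $\alpha$: $\sigma^{-k}$ | Factor $(1-1/\sqrt\kappa)^k$ | CLSVM: $1/T_k(\sigma)$ |
|---|---|---|---|
| $10^2$ | 346 | 66 | 38 |
| $10^4$ | 34,539 | 688 | 381 |
| $10^6$ | 3,453,878 | 6,905 | 3,801 |

Table 1: Smallest $k$ for which each factor is at most $10^{-3}$.

## 6. Conclusion

A reflected momentum term gives LSVM the error bound of Chebyshev iteration, with no loss caused by the inequality constraints. The same bound holds without any inversion for the separating plane and for the dual solution, the latter with any positive semidefinite kernel. These bounds are exactly optimal among the deterministic methods of Definition 7. For such methods, in the worst case for a given $\kappa$, inverting new matrices in every round gains nothing.

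The lower bound does not cover randomized methods, or methods that read more than a fixed number of individual points per round. Nor does it exclude better bounds that depend on $m$ or $n$. Future work includes deciding whether the factor $2^q$ in the number of points is necessary, and attaining (1) without advance knowledge of $\kappa$.
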